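# The worst-case depth cost of reconciling treatment effect estimates with optimal decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions are often read off the sign of an estimated conditional average treatment effect (CATE). Frauen et al. (2025) observed that, in a restricted model class, the most accurate estimate and the best decision rule can be different functions. We ask how much the class must be enlarged before one function matches both. For ReLU networks of fixed depth and subexponential size, the worst-case answer is exactly two hidden layers.

For every $W$, we construct a randomized trial with two covariates in which a linear policy is optimal. Yet a one-hidden-layer network of width $W$, with arbitrary weights and locally bounded activations, can remove a share of the regret of linear least squares only by losing essentially the same share of its fit. We extend this to every depth $D$, with benchmarks that are ReLU networks of width $O(d^2)$ on $\mathbb R^d$. There, the trade-off survives both an extra layer of any prescribed width and widening the first $D$ layers to $\Omega(2^d/d)$ units. The hard distributions depend on $W$ and span many scales. Conversely, two extra layers with 15 ReLUs always remove the trade-off, to arbitrary precision.

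## 1 Introduction

A CATE estimate usually has two jobs. Its magnitude reports how much a treatment helps, and its sign determines who is treated. Frauen et al. [1] point out that these jobs can conflict when the model class $\mathcal G$ does not contain the true CATE. Their policy-targeted CATE (PT-CATE) minimizes a weighted sum of the two losses over $\mathcal G$. They also note that the conflict disappears when $\mathcal G$ is unrestricted.

This leaves open everything between a fixed class and an unrestricted one. Suppose that $\mathcal G$ contains an accurate estimate $g$ and a function $f$ whose sign gives good decisions. One might expect a wider network, or a network with one more layer, to combine their strengths. We show that *this can fail almost completely*, and that *two more layers always suffice*.

**Intuition:** *Why is one layer not enough?* Let $g$ be proportional to $x_1$ and let $f=x_2$. A function that keeps the magnitude of $g$ where possible, but takes the sign of $f$, must jump across the line $x_2=0$ by about $|x_1|$. If $x_2$ is spread over many scales, then at most scales every hidden unit looks horizontal or vertical. A bounded number of such units can only produce a jump that is polynomial in $x_1$. A second layer can switch $|x_1|$ on and off at all scales at once.

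Our **contributions** are:

1. We show that no distribution-free width bound lets one hidden layer match both the best linear CATE and the best linear policy (Theorem 4.1). The trade-off in our example is essentially that of a coin flip between the two.
2. We extend this to ReLU networks of every depth, against competitors that are one layer deeper and exponentially wider (Theorem 4.2).
3. We give a matching construction with two extra layers (Theorem 4.3), together with a doubly robust finite-sample guarantee (Theorem 4.4).

## 2 Related work

**Estimation versus decisions.** Fernández-Loría and Provost [2] stress that effect estimation and treatment assignment are different tasks. Bonvini et al. [3] prove that thresholding is minimax optimal in certain well-specified smoothness models. Theorem 4.1 of Frauen et al. [1] states that, for any fixed network architecture, thresholding the best CATE approximation can be strictly suboptimal within that architecture. Finocchiaro et al. [4] give a related gap for linear cost-sensitive classification, which survives a search over thresholds. These gaps concern the minimizer of a particular loss in the original class. Our bounds concern *every* function in a much larger class.

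**One predictor for several losses.** Omniprediction [5] shows that a predictor from outside the class can compete with the class under many losses at once. Gibbs and Tibshirani [6] achieve this for binary outcomes by merging predictors, with error $\tilde O(n^{-1/2})$. The existence of some merged predictor is therefore not new. Our upper bound shows that, for the two losses of [1], two scalar parameters suffice. Its key step is related to the simultaneous optimality of isotonic regression for all proper losses [7].

**Depth separation.** Chui et al. [8] show that one hidden layer of threshold units cannot provide localized approximation, whereas two can. Eldan and Shamir [9] and Daniely [10] prove exponential separations between one and two hidden layers. Safran [11] proves an exponential hierarchy between all adjacent ReLU depths. These results exhibit a deeper network that shallower ones cannot approximate. In our results, both benchmarks are *shallower* than the networks that fail, and only their performance has to be matched. Closest in spirit is Kumar [12], who shows that shallow networks can reproduce tree decisions by thresholding, while approximating the tree itself is costly in a weight norm.

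We borrow several tools. Annihilating ridge functions by directional derivatives is classical [13], and our averaging over scales is a form of Calderón's reproducing formula [14]. Our passage to all depths follows the lead of [11], whose width threshold is also of order $2^d/d$. We claim no novelty for the folding lemma used in that step (Lemma A.2), and prove it for completeness.

**Research gap:** We know of no earlier result that determines the depth needed to match the estimation error and the policy value of a network class simultaneously.

## 3 Problem setup

### 3.1 Setting

**Data:** We observe covariates $X\in\mathbb R^d$, a treatment $A\in\{0,1\}$, and an outcome $Y$. Write $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$ and $\pi_b(x)=\mathbb P(A=1\mid X=x)$. Under consistency, overlap, and ignorability, the CATE is $\tau=\mu_1-\mu_0$. Unlabeled norms and inner products are those of $L^2(\mathbb P_X)$, and we assume $\|\tau\|<\infty$.

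Our lower bounds specify only $\mathbb P_X$ and a CATE with $|\tau|\le1$. Every such pair arises in a randomized trial with binary outcomes: take $\pi_b=1/2$ and $\mu_a=(1+(2a-1)\tau)/2$.

### 3.2 Mathematical preliminaries

**Performance.** The estimation error and the policy value (up to an additive constant) of a function $h$ are
$$\mathrm{PEHE}(h)=\|h-\tau\|^2,\qquad V(h)=\mathbb E[\tau(X)\mathbf 1(h(X)>0)].$$
The PT-CATE of [1] minimizes $\mathcal L_\gamma=(1-\gamma)\,\mathrm{PEHE}-\gamma V$ for a chosen $\gamma\in[0,1]$. We also use the *fit* and the *regret*,
$$\mathrm{Fit}(h)=\mathrm{PEHE}(0)-\mathrm{PEHE}(h)=2\langle\tau,h\rangle-\|h\|^2,\qquad \mathrm{Reg}(h)=V(\tau)-V(h).$$

**Networks.** Let $\mathcal R_W$ consist of all sums $\sum_{i=1}^W\phi_i(w_i^\top x)$, where the $\phi_i$ are locally bounded Borel functions. It contains every one-hidden-layer network of width $W$ with such activations and an affine output.

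Let $\mathcal N_D(S,W)$ consist of all networks made of $D$ ReLU layers with at most $S$ units in total, followed by a map in $\mathcal R_W$. These networks have $D+1$ hidden layers. Weights are unrestricted throughout.

**The coin-flip baseline.** Suppose that $f\in L^2$ and $\mathrm{Reg}(f)=0$. As $\theta\downarrow0$, the function $\theta f$ keeps zero regret and its fit tends to zero. Reporting $g$ with probability $\varrho$, and $\theta f$ otherwise, therefore retains in the limit a share $\varrho$ of both the fit and the regret of $g$ in expectation. This baseline does not combine $g$ and $f$ in any way.

### 3.3 Research questions

> ① *Given networks $g$ and $f$, can more width or one more layer always improve substantially on the coin flip?*

> ② *Which enlargement always contains a function as accurate as $g$ whose decisions are as good as those of $f$?*

## 4 The depth needed to remove the trade-off

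Sections 4.1 and 4.2 answer ①. Sections 4.3 and 4.4 answer ②.

### 4.1 One hidden layer cannot reconcile two linear models

**Theorem 4.1 (No width suffices).** *For every $\varepsilon\in(0,1)$ and $W\ge1$, there are a covariate density on $[-1,1]^2$ and a CATE with $|\tau|\le1$ such that the following hold. Let $g$ be the best affine approximation of $\tau$, and let $f(x)=x_2$.*

*(i) $\mathrm{Reg}(f)=0$, while $\mathrm{Fit}(g)$ and $\mathrm{Reg}(g)$ are both at least $(\varepsilon/36)^4/5$.*

*(ii) Every $h\in\mathcal R_W$ satisfies*
$$\frac{\mathrm{Fit}(h)}{\mathrm{Fit}(g)}\le\min\left\{1,\frac{\mathrm{Reg}(h)}{\mathrm{Reg}(g)}\right\}+\varepsilon.\tag{1}$$

*Proof.* See Appendix A.1.

**Interpretation.** A network that halves the regret of $g$ loses about half of its fit. A network that makes optimal decisions estimates the CATE hardly better than the zero function. By (i), the amounts at stake do not shrink as $W$ grows. The coin flip attains (1) with $\varepsilon=0$ in the limit, so the inequality is sharp up to $\varepsilon$ for randomized estimators.

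The theorem also limits what retargeting can achieve. Let $\varrho\in[0,1]$ be the minimum in (1). Then $\mathrm{Fit}(h)\le(\varrho+\varepsilon)\mathrm{Fit}(g)$ and $\mathrm{Reg}(h)\ge\varrho\,\mathrm{Reg}(g)$. The resulting bound on $\mathcal L_\gamma(h)$ is affine in $\varrho$, so for every $\gamma$,
$$\mathcal L_\gamma(h)\ge\min\Big\{\mathcal L_\gamma(g),\ \lim_{\theta\downarrow0}\mathcal L_\gamma(\theta f)\Big\}-\varepsilon(1-\gamma)\mathrm{Fit}(g).$$
Thus, even with unlimited data and exact optimization, the PT-CATE over $\mathcal R_W$ is essentially no better than one of two linear solutions.

### 4.2 One extra layer fails at every depth

**Theorem 4.2 (All depths).** *Let $\varepsilon\in(0,1)$, $D\ge1$, $d\ge2$, and $W\ge1$. There are a covariate density on $[-2,2]^d$, a CATE with $|\tau|\le1$, and ReLU networks $g,f$ with $D$ hidden layers of width $2d(d+1)$, such that part (i) of Theorem 4.1 holds and (1) holds for every $h\in\mathcal N_D(S,W)$ with*
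$$S\le\frac{\varepsilon^2\,2^d}{500\,d}.$$

*Proof.* See Appendix A.2.

**Interpretation.** Fix $D$ and $\varepsilon$, and let $d$ be large. Then $g$ and $f$ have polynomial size, while $h$ may be exponentially wider and one layer deeper. Within this much larger class, $g$ is still a nearly optimal estimate and $f$ is an optimal policy. Nothing in the class improves substantially on a coin flip between them. The conflict identified in [1] is therefore not a consequence of fixing the architecture too tightly.

### 4.3 Two extra layers always suffice

Given $g$ and $f$, let $s=2\cdot\mathbf 1(f>0)-1$. Let $\Omega=\{\mathbf 1(g>0)\ne\mathbf 1(f>0)\}$ be the region where their decisions differ. Let $\mathcal C$ be the nested family of sets $\Omega\cap\{|g|<t\}$ and $\Omega\cap\{|g|\le t\}$, for $t\in[0,\infty]$. For $C\in\mathcal C$ and $\theta>0$, define the *gated estimator*
$$h_{C,\theta}(x)=\begin{cases}\theta\,s(x),&x\in C,\\ g(x),&x\notin C.\end{cases}$$
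It lets $f$ overrule $g$ wherever the estimated effect is small.

**Theorem 4.3 (Removing the trade-off).** *For every distribution, every $g\in L^2$, and every measurable $f$, some gated estimator $h$ satisfies*
$$V(h)\ge\max\{V(g),V(f)\},\qquad \mathrm{PEHE}(h)\le\mathrm{PEHE}(g)-\big(V(h)-V(g)\big)^2.$$
*Moreover, there are ReLU networks $h_k$ with input $(g(x),f(x))$ and two hidden layers of at most 12 and 3 units such that $V(h_k)\to V(h)$ and $\mathrm{PEHE}(h_k)\to\mathrm{PEHE}(h)$.*

*Proof.* See Appendix A.3.

**Interpretation.** Take $g$ and $f$ to be PT-CATEs over $\mathcal G$ for $\gamma=0$ and $\gamma=1$. The gated estimator is then at least as good as every member of $\mathcal G$ in both criteria. If $g$ and $f$ have $D$ hidden layers, placing them side by side under $h_k$ gives a network with $D+2$. By Theorems 4.1 and 4.2, this cannot in general be reduced to $D+1$ at subexponential size.

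### 4.4 Estimated nuisance functions

Suppose that $g\in L^2$, $f$, and the nuisance functions were fitted on a separate sample, and condition on that sample. Let $Z$ be a pseudo-outcome with bias $\Delta(x)=\mathbb E[Z\mid X=x]-\tau(x)$. On $n$ new i.i.d. observations with empirical mean $\mathbb P_n$, choose
$$\hat C\in\arg\max_{C\in\mathcal C}\mathbb P_n[sZ\mathbf 1_C].$$
This takes one sort and one cumulative sum.

**Theorem 4.4 (Error rates).** *Assume $\mathbb E[Z^2\mid X]\le M^2$ for some $M>0$, and let $\hat h=h_{\hat C,M/\sqrt n}$. There is a universal constant $K$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$V(\hat h)\ge\max\{V(g),V(f)\}-\|\Delta\|-\frac{KM}{\sqrt{n\delta}},\qquad \mathrm{PEHE}(\hat h)\le\mathrm{PEHE}(g)+3\|\Delta\|^2+\frac{KM^2}{n\delta}.$$

*Proof.* See Appendix A.4.

The gate is tuned for policy value alone, yet its stochastic cost in PEHE is of order $1/n$. No margin or curvature condition is needed. For the doubly robust pseudo-outcome [15],
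$$\Delta=(\hat\pi_b-\pi_b)\left(\frac{\hat\mu_1-\mu_1}{\hat\pi_b}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi_b}\right),$$
which vanishes if either the propensity score or the response functions are correct.

## 5 Discussion

**Limitations:** The lower bounds are worst-case statements. Their covariate distributions depend on $W$ and are badly conditioned, and the absolute constants are small and not optimized. Theorem 4.2 needs ReLU activations in the first $D$ layers, so it does not cover the deep tanh networks used in the experiments of [1]. The gated estimator leaves $\mathcal G$ and need not inherit its fairness or smoothness constraints. We report no experiments.

**Future work:** We do not know whether Theorem 4.2 holds for smooth activations, or how much width removes the trade-off under log-concave covariates.

**Conclusion:** For ReLU networks, the trade-off between estimation and decisions can survive exponential widening together with one extra layer. Two extra layers of constant size remove it to arbitrary precision.

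## Appendix A Proofs

### A.1 Proof of Theorem 4.1

For $L\ge2$, let $\lambda_L$ be the probability law with density
$$\frac{\mathbf 1(|y|\le e^L)}{2(L+1)\max\{1,|y|\}}.$$
For an interval $I=[-T,T]$ and a function $h$ on $\mathbb R^2$, define
$$J_h(x)=\int h(x,y)\,\mathrm{sgn}(y)\,\lambda_L(dy),\qquad \|h\|_*^2=\int_I\int h(x,y)^2\,\lambda_L(dy)\,dx.$$
The function $J_h$ is half the average jump of $h$ across $y=0$. The next lemma says that, for shallow networks, this jump is asymptotically a polynomial in the weak sense.

**Lemma A.1 (Polynomial jumps).** *Fix $W$, $T$, and $u\in L^2(I)$ with $\int_Iu(x)x^j\,dx=0$ for $0\le j<W$. There are numbers $\rho_L\to0$ such that $|\int_IuJ_h|\le\rho_L\|h\|_*$ for all $h\in\mathcal R_W$.*

*Proof.* **Test functions.** We have $|\int_I uJ_h|\le\|u\|_{L^2(I)}\|h\|_*$ for every $L$, so it suffices to treat a dense set of admissible $u$. The functions $\chi^{(W)}$ with $\chi\in C_c^\infty(-T,T)$ form such a set, because their orthogonal complement consists of the polynomials of degree less than $W$. So let $u=\chi^{(W)}$.

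Since monomials are linearly independent, there is $v\in C_c^\infty(1,e)$ with $\int v=1$ and $\int v(y)y^j\,dy=0$ for $1\le j<W$. Extend $v$ to an odd function. All its moments of order less than $W$ now vanish, so $v=\zeta^{(W)}$ for some $\zeta\in C_c^\infty(-e,e)$.

**One scale.** Let $h$ have directions $w_i=(a_i,b_i)$, which we may assume to be nonzero. The function $h_t(x,y)=h(x,e^ty)$ has directions $(a_i,e^tb_i)$. Let $\mathcal T$ be the set of $t\in[0,L-1]$ such that, for every $i$,
$$|a_i|\le e^t|b_i|/L\quad\text{or}\quad e^t|b_i|\le|a_i|/L.$$
The rest of $[0,L-1]$ is covered by $W$ intervals of length $2\log L$.

Fix $t\in\mathcal T$. In the sense of distributions, the $i$-th summand of $h_t$ is annihilated by $\partial_x-\xi_i\partial_y$ or by $\partial_y-\xi_i\partial_x$, for some $|\xi_i|\le1/L$. These operators commute, so their product $\Lambda$ annihilates $h_t$. For some $0\le m\le W$,
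$$\Lambda=\partial_x^m\partial_y^{W-m}+\Lambda',$$
where $\Lambda'$ is homogeneous of order $W$ and its absolute coefficients sum to at most $2^W/L$.

Take the test function $\Xi(x,y)=\chi^{(W-m)}(x)\zeta^{(m)}(y)$. Then $\iint h_t\,\Lambda\Xi=0$ and $\partial_x^m\partial_y^{W-m}\Xi=u(x)v(y)$. Hence
$$\left|\iint h_t(x,y)u(x)v(y)\,dy\,dx\right|\le\frac{K_1}{L}\int_I\int_{-e}^e|h_t(x,y)|\,dy\,dx,\tag{2}$$
where $K_1$ depends only on $W$, $\chi$, and $\zeta$.

**Averaging over scales.** Substitute $z=e^ty$ in (2) and integrate over $t\in\mathcal T$. The kernel on the left becomes
$$\int_{\mathcal T}e^{-t}v(e^{-t}z)\,dt=\frac{\kappa(z)}{z},\qquad \kappa(z)=\int_1^ev(r)\,\mathbf 1\big(\log(|z|/r)\in\mathcal T\big)\,dr.$$
Note that $\kappa(z)=0$ unless $1<|z|<e^L$. The kernel on the right satisfies
$$\int_{\mathcal T}e^{-t}\mathbf 1(|z|\le e^{t+1})\,dt\le\frac{e\,\mathbf 1(|z|\le e^L)}{\max\{1,|z|\}}.$$
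Dividing by $2(L+1)$ and applying Cauchy–Schwarz gives
$$\left|\int_I\int u(x)h(x,z)\,\mathrm{sgn}(z)\kappa(z)\,\lambda_L(dz)\,dx\right|\le\frac{eK_1\sqrt{2T}}{L}\|h\|_*.\tag{3}$$
We have $|\kappa|\le\int_1^e|v|$, and $\kappa(z)=1$ whenever $[\log|z|-1,\log|z|]\subseteq\mathcal T$. Therefore
$$\lambda_L(\kappa\ne1)\le\frac{3+W(1+2\log L)}{L+1}.$$
By Cauchy–Schwarz, replacing $\kappa$ with $1$ changes the integral in (3) by $O(\sqrt{\log L/L})\,\|h\|_*$, uniformly in $h$. ∎

*Proof of Theorem 4.1.* We prove (1) with $\varepsilon/2$ in place of $\varepsilon$, which we will need later. We work on the rectangle $I\times[-e^L,e^L]$. Rescaling the coordinates to $[-1,1]^2$ preserves $\mathcal R_W$, the affine functions, and the sign of $x_2$.

**Step 1 (construction).** Set
$$q=\varepsilon/36,\qquad p=q^2,\qquad c=q/2.$$
We will choose first $T\ge2q^{-3}$ and then $L$ sufficiently large.

For $j\in\{-1,0,1\}$, let $\nu_j$ be uniform on $I_j=[j-q^2,j+q^2]$. Let $\nu_\infty$ be uniform on the rest of $I$. Let $\lambda^\pm$ be $\lambda_L$ conditioned on $\pm y>0$. Define
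$$P_+=\tfrac12(\nu_1\otimes\lambda^++\nu_{-1}\otimes\lambda^-),\qquad P_-=\tfrac12(\nu_1\otimes\lambda^-+\nu_{-1}\otimes\lambda^+),$$
$$\mathbb P_X=pq\,P_++p\,P_-+T^{-3}\,\nu_\infty\otimes\lambda_L+p_0\,\nu_0\otimes\lambda_L,$$
where $p_0=1-pq-p-T^{-3}\ge1/2$. The law $P_\pm$ is carried by $B_\pm=\{x_1\in I_1\cup I_{-1},\ \pm x_1x_2>0\}$. The CATE is
$$\tau=\mathrm{sgn}(x_2)\,(\mathbf 1_{B_+}+c\,\mathbf 1_{B_-})=\mathrm{sgn}(x_1)\,(\mathbf 1_{B_+}-c\,\mathbf 1_{B_-}).$$
The first expression shows that $\mathrm{Reg}(f)=0$.

**Step 2 (networks hardly distinguish $B_+$ from $B_-$).** For $h\in\mathcal R_W$, let $m_\pm=\int\mathrm{sgn}(x_1)h\,dP_\pm$. We claim that, for large $T$ and then large $L$, uniformly in $h$,
$$|m_+-m_-|\le3\|h\|.\tag{4}$$

Expanding the definitions gives $m_+-m_-=\int J_h\,d(\nu_1+\nu_{-1})$. Let $u_0$ be the density of $\nu_1+\nu_{-1}-2\nu_0$. Its moments $\ell_j$ satisfy $\ell_0=\ell_1=0$ and $|\ell_j|\le4\cdot2^j$.

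We cancel the higher moments far from the origin. Fix bounded functions $e_j$ supported on $[1/2,1]$ with $\int e_j(x)x^k\,dx=\mathbf 1(j=k)$ for $0\le j,k<W$, and set
$$u_1(x)=\sum_{j=2}^{W-1}\ell_j\,T^{-j-1}e_j(x/T).$$
Then $u_1$ is supported on $[T/2,T]$, and $|u_1|\le K_WT^{-3}$ for a constant $K_W$ that depends only on $W$. All moments of $u=u_0-u_1$ of order less than $W$ vanish. Now write
$$m_+-m_-=2\int J_h\,d\nu_0+\int u_1J_h+\int uJ_h,$$
and bound the three terms in absolute value.

- The first is at most $2p_0^{-1/2}\|h\|\le2\sqrt2\,\|h\|$.
- The second is at most $2K_WT^{-2}\int|h|\,d(\nu_\infty\otimes\lambda_L)\le2K_WT^{-1/2}\|h\|$.
- The third is at most $\rho_L\|h\|_*$ by Lemma A.1. The density of $\mathbb P_X$ with respect to $dx\otimes\lambda_L$ on the rectangle is bounded below independently of $L$. So this term is $o(1)\|h\|$ as $L\to\infty$.

Since $2\sqrt2<3$, this proves (4).

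**Step 3 (fit forces regret).** Let $z=P_-(\mathrm{sgn}(x_1)h>0)$. On the part of $B_-$ that $z$ measures, $h$ makes the wrong decision. Hence
$$z\le\min\{1,\mathrm{Reg}(h)/(pc)\}.\tag{5}$$
Cauchy–Schwarz on the same set gives $p\,m_-\le\sqrt{pz}\,\|h\|$. Together with (4),
$$\langle\tau,h\rangle=pq\,m_+-pc\,m_-=pc\,\big(m_-+2(m_+-m_-)\big)\le c\sqrt p\,(\sqrt z+6q)\|h\|.$$
Using $2a\|h\|-\|h\|^2\le a^2$ and $q\le1/36$, we obtain
$$\mathrm{Fit}(h)\le pc^2(\sqrt z+6q)^2\le pc^2(z+13q).\tag{6}$$

**Step 4 (the best affine approximation).** We have $\langle\tau,x_1\rangle=pq-pc=pc$ and
$$\|x_1\|^2\le p+pq+q^4/3+1/T\le p(1+2q).$$
Let $\beta=pc/\|x_1\|^2$, which is positive and does not depend on $L$. Then
$$\mathrm{Fit}(g)\ge\mathrm{Fit}(\beta x_1)\ge\frac{pc^2}{1+2q}\ge\frac{q^4}{5}.\tag{7}$$

The law $\mathbb P_X$ is symmetric about the origin and $\tau$ is odd, so $g$ has no intercept. The marginal law of $X_2$ is $\lambda_L$, which gives $\mathbb E|X_2|/\|x_2\|=O(L^{-1/2})$. Both $x_1$ and $\tau$ are bounded uniformly in $L$, so their inner products with $x_2/\|x_2\|$ tend to zero. The normal equations then give $\|g-\beta x_1\|\to0$.

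Since $\tau$ vanishes where $|x_1|<1/2$, Chebyshev's inequality yields $\mathrm{Reg}(g)\to\mathrm{Reg}(\beta x_1)=pc$. For large $L$,
$$q^3/4=pc/2\le\mathrm{Reg}(g)\le(1+q)pc.\tag{8}$$
Equations (7) and (8) complete the proof of (i).

Finally, let $\varrho=\min\{1,\mathrm{Reg}(h)/\mathrm{Reg}(g)\}$. By (5) and (8), $z\le\varrho+q$. By (6) and (7),
$$\frac{\mathrm{Fit}(h)}{\mathrm{Fit}(g)}\le(1+2q)(\varrho+14q)\le\varrho+17q\le\varrho+\frac\varepsilon2.\tag{9}$$
This proves (ii). ∎

For later use, note that $\|\tau\|^2=q^3(1+q/4)$ in this construction. By (7),
$$\|\tau\|^2/\mathrm{Fit}(g)\le6/q=216/\varepsilon.\tag{10}$$

### A.2 Proof of Theorem 4.2

We place exponentially many copies of the planar example in $\mathbb R^d$. A small network maps all copies onto one, while the first $D$ layers of any competitor are affine on most copies. Let $Q=[-2,2]^d$.

**Lemma A.2 (Folding).** *There are a one-hidden-layer ReLU map $\Phi:\mathbb R^d\to\mathbb R^d$ with $2d(d+1)$ units and invertible affine maps $\psi_\sigma$, indexed by $\sigma\in\{\pm1\}^d$, such that:*

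*(a) $\psi_\sigma(Q)\subseteq Q$, and $\Phi\circ\psi_\sigma$ is the identity on $Q$;*

*(b) every hyperplane meets at most $d$ of the cells $\psi_\sigma(Q)$.*

*Proof.* The numbers $t_\sigma=\sum_{i=1}^d2^{-i}\sigma_i$ are distinct and lie in $(-1,1)$. Write $x_0=1$. For $\alpha\in(0,1/4]$, define the affine map
$$\Phi_\sigma(x)_j=x_j-\sigma_jx_0-\alpha t_\sigma x_{j-1},\qquad j=1,\dots,d.\tag{11}$$
Its linear part is triangular with unit diagonal, so it is invertible and has a unique zero $x^\sigma$. By induction on $j$, we have $|x_j^\sigma-\sigma_j|\le1/3$. Also by induction, $x_j^\sigma$ is a polynomial in $\alpha$ of degree at most $j$, in which $\alpha^j$ has coefficient $t_\sigma^j$.

For any $d+1$ distinct sign vectors, the determinant of $(x_j^\sigma)_{\sigma,\,0\le j\le d}$ is a polynomial in $\alpha$. Its coefficient of $\alpha^{d(d+1)/2}$ is a nonzero Vandermonde determinant. Fix an $\alpha$ that is not a root of any of these finitely many polynomials. Then any $d+1$ of the points $x^\sigma$ are affinely independent.

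Set $\psi_\sigma(u)=\Phi_\sigma^{-1}(ru)$. For small $r>0$, continuity shows that any $d+1$ points from distinct cells remain affinely independent, which proves (b). For small $r$, we also have $|x_j-\sigma_j|\le1/2$ on $\psi_\sigma(Q)$, so the cell lies in $Q$.

On this cell, $|x_i|\ge1/2>|x_k|/4$. Therefore
$$\sigma_ix_k=4\big(|x_i+x_k/4|-|x_i|\big),\qquad 1\le i\le d,\quad 0\le k<d.$$
Substituting this into (11) gives a formula that does not involve $\sigma$. It uses $d^2+d$ absolute values, each made of two ReLUs. The units for $|x_j|$ also provide $x_j$. Let $\Phi$ be this formula divided by $r$. Then (a) holds. ∎

*Proof of Theorem 4.2.* **Construction.** Let $\tau_0,g_0,f_0$ be the functions from Appendix A.1 on $[-1,1]^2$, and extend $\tau_0$ by zero. Let $U=(U_1,U_2,U')$, where $(U_1,U_2)$ has the covariate law from Appendix A.1 and $U'$ is independent and uniform on $[-1,1]^{d-2}$. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^D$, and set
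$$\Psi_k=\psi_{\sigma^1}\circ\cdots\circ\psi_{\sigma^k},\qquad X=\Psi_D(U).$$
Then $X$ has a density on $Q$, and the $D$-fold composition $\Phi^D$ satisfies $\Phi^D(X)=U$.

Define $\tau,g,f$ by applying $\tau_0,g_0,f_0$ to the first two coordinates of $\Phi^D$. Since $g_0$ and $f_0$ are affine, $g$ and $f$ have the stated architecture. Their fit and regret are the same as in the planar example, which proves (i).

**The first $D$ layers are usually affine.** Fix $h\in\mathcal N_D(S,W)$, with $S_k$ units in layer $k$. Let $\mathcal E_k$ be the event that the outputs of its first $k$ layers, composed with $\Psi_k$, are affine on $Q$. Here $\Psi_0$ is the identity and $\mathcal E_0$ always holds.

Condition on values of $\sigma^1,\dots,\sigma^{k-1}$ for which $\mathcal E_{k-1}$ holds. Each pre-activation in layer $k$, composed with $\Psi_{k-1}$, is affine on $Q$. It is either constant or vanishes only on a hyperplane. By Lemma A.2(b) and convexity of the cells, it has constant sign on all but at most $d$ cells, and its ReLU is affine on those cells. So $\mathcal E_k$ fails with conditional probability at most $S_kd\,2^{-d}$. Summing over $k$,
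$$\mathbb P(\mathcal E_D^c)\le Sd\,2^{-d}\le\varepsilon^2/500.$$

**Averaging.** Condition on all sign vectors and on $U'$. On $\mathcal E_D$, the map $(u_1,u_2)\mapsto h(\Psi_D(u_1,u_2,U'))$ agrees on $[-1,1]^2$ with a member of $\mathcal R_W$. Its conditional fit and regret therefore satisfy (9). Outside $\mathcal E_D$, its conditional fit is at most $\|\tau\|^2$. Taking expectations, and using (10) and the concavity of $\min\{1,\cdot\}$,
$$\frac{\mathrm{Fit}(h)}{\mathrm{Fit}(g)}\le\min\left\{1,\frac{\mathrm{Reg}(h)}{\mathrm{Reg}(g)}\right\}+\frac\varepsilon2+\frac{216}{\varepsilon}\cdot\frac{\varepsilon^2}{500}.$$
This implies (1). ∎

### A.3 Proof of Theorem 4.3

*Proof.* **The gate.** Define $\Gamma(C)=\mathbb E[s\tau\mathbf 1_C]$ and $G(C)=\mathbb E[g^2\mathbf 1_C]$. On $\Omega$ we have $g=-s|g|$. Direct expansion gives
$$V(h_{C,\theta})-V(g)=\Gamma(C),\tag{12}$$
$$\mathrm{PEHE}(h_{C,\theta})-\mathrm{PEHE}(g)=\theta^2\mathbb P(C)-2\theta\Gamma(C)-G(C)-2\,\mathbb E[s\tau|g|\mathbf 1_C].\tag{13}$$

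Every sequence in $\mathcal C$ has a monotone subsequence, and $\mathcal C$ is closed under monotone limits. By dominated convergence, $\Gamma$ attains its maximum at some $C\in\mathcal C$. Since $\Gamma(\emptyset)=0$ and $\Gamma(\Omega)=V(f)-V(g)$, equation (12) gives the claim about $V$.

If $\Gamma(C)=0$, take $C=\emptyset$, so that $h=g$. Otherwise take $\theta=\Gamma(C)/\mathbb P(C)$. Each set $C\cap\{|g|\le u\}$ belongs to $\mathcal C$. By Fubini's theorem and the maximality of $C$,
$$\mathbb E[s\tau|g|\mathbf 1_C]=\int_0^\infty\Big(\Gamma(C)-\Gamma\big(C\cap\{|g|\le u\}\big)\Big)\,du\ge0.\tag{14}$$
So (13) is at most $-\Gamma(C)^2/\mathbb P(C)\le-\Gamma(C)^2$, as claimed.

**The network.** Write $C=\Omega\cap\{g\in H\}$, where $H=\{y:|y|<t\}$ or $H=\{y:|y|\le t\}$. Then $h=\phi_0(g)+\mathbf 1(f>0)\,\phi_1(g)$, where
$$\phi_0(y)=y-(\theta+y)\mathbf 1(y\in H,\ y>0),\qquad \phi_1(y)=(\theta+|y|)\mathbf 1(y\in H)\ge0.$$
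Both functions are piecewise affine, with breakpoints among the finite points $y_0\in\{-t,0,t\}$.

For large $k$, let $\phi_j^k$ be obtained from $\phi_j$ by linear interpolation on $[y_0-1/k,y_0]$ and $[y_0,y_0+1/k]$ for each such $y_0$. The functions $\phi_0^k$ and $\phi_1^k$ are continuous and share at most nine knots, one of which is $0$. Up to constants, they are linear combinations of the same ten ReLUs: one per knot, and $(-y)_+$. Two further units compute $\pi_k=(kf)_+-(kf-1)_+$. The second layer has three units:
$$h_k=\big(\phi_0^k(g)\big)_+-\big(-\phi_0^k(g)\big)_++\big(\phi_1^k(g)-k(1-\pi_k)\big)_+.$$
For each $x$, we have $h_k(x)=h(x)$ for all large $k$. Moreover, $|h_k|\le2(|g|+\theta+1)$. Dominated convergence gives both limits. ∎

### A.4 Proof of Theorem 4.4

*Proof.* For a square-integrable variable $\xi$ and a set $C_0\in\mathcal C$,
$$\mathbb E\sup_{C\in\mathcal C,\ C\subseteq C_0}\big|(\mathbb P_n-\mathbb E)[\xi\mathbf 1_C]\big|^2\le\frac{16}{n}\,\mathbb E[\xi^2\mathbf 1_{C_0}].\tag{15}$$
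Indeed, symmetrization costs a factor $4$. Because the sets are nested, the symmetrized sums are partial sums of a martingale, given the data. Doob's inequality costs another factor $4$.

**Policy value.** Let $\omega=4M\sqrt{2/(n\delta)}$. By (15) and Markov's inequality, with probability at least $1-\delta/2$ we have $|(\mathbb P_n-\mathbb E)[sZ\mathbf 1_C]|\le\omega$ for all $C\in\mathcal C$. On this event, the optimality of $\hat C$ gives
$$\Gamma(\hat C)\ge\max_{C\in\mathcal C}\Gamma(C)-2\omega-\|\Delta\|.\tag{16}$$
Together with (12), this proves the first bound.

**Estimation error.** Let $\theta=M/\sqrt n$. By (16) and $\max\Gamma\ge0$, the first two terms of (13) at $\hat C$ sum to at most
$$\theta^2+2\theta(2\omega+\|\Delta\|)\le2\theta^2+4\theta\omega+\|\Delta\|^2.$$

The argument for (14), applied to the empirical distribution, gives $\mathbb P_n[sZ|g|\mathbf 1_{\hat C}]\ge0$. Let $N(C)=(\mathbb P_n-\mathbb E)[sZ|g|\mathbf 1_C]$. The last two terms of (13) then sum to at most
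$$-G(\hat C)+2N(\hat C)+2\|\Delta\|\,G(\hat C)^{1/2}\le2\|\Delta\|^2+\sup_{C\in\mathcal C}\big\{2N(C)-G(C)/2\big\}.$$

To bound the supremum, fix $b>0$ and let $\mathcal C_j=\{C\in\mathcal C:G(C)\le2^{j+1}b\}$ for $j\ge0$. By monotone convergence, the union of the sets in $\mathcal C_j$ belongs to $\mathcal C_j$. Suppose that $2N(C)-G(C)/2>b$, and let $j$ be the smallest index with $C\in\mathcal C_j$. Then $N(C)>2^{j-2}b$. By (15) and Markov's inequality, the probability that such a $C$ exists is at most
$$\sum_{j\ge0}\frac{16M^2\,2^{j+1}b}{n\,4^{j-2}b^2}=\frac{1024M^2}{nb}.$$
This equals $\delta/2$ for $b=2048M^2/(n\delta)$. Hence, with probability at least $1-\delta$, both (16) and
$$\mathrm{PEHE}(\hat h)-\mathrm{PEHE}(g)\le3\|\Delta\|^2+2\theta^2+4\theta\omega+b$$
hold. The last three terms are each at most a universal multiple of $M^2/(n\delta)$. ∎
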